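\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eig}{\mathrm{eig}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Risk}{\mathfrak{R}}
\title{\bf Optimal Bounds and Minimax Rates for the Laplacian in Gaussian Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the normalized Laplacian of a Gaussian graphical model can be recovered when the edge weights are absolute partial correlations. For $p$ variables with degrees between $(p/\log p)^{1/2}$ and $p^{\kappa}$, Banerjee, Akbani and Baladandayuthapani bounded the operator norm error of the Laplacian by $p^{\kappa-1/4}(\log p)^{3/4}$ times the Frobenius error of the weights. We remove the factor $p^\kappa$ and show that the resulting inequality is optimal. We then settle the underlying statistical question. From $n$ observations, with degrees in $[d,\bar d]$ and $1\le d\le\bar d/12\le p/12$, the minimax operator norm risk is, up to absolute constants,
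\[
\min\left\{1,\ \frac{p}{d}\left[(n-p)_+\log\left(1+\frac{p/\bar d}{\log(p/d)}\right)\right]^{-1/2}\right\}.
\]
No sparsity or condition number assumption is made. Under the original degree assumptions, the Laplacian can therefore be estimated consistently if and only if $n/p\to\infty$. The optimal rate is attained by an explicit debiased adjacency matrix, whereas the Laplacian of the absolute sample partial correlations requires $n/(p\log p)\to\infty$.
\end{abstract}

\section{Introduction}

Grouping variables by their conditional dependence is a common task in multivariate analysis, for instance in the study of protein signaling networks. In a Gaussian graphical model, this dependence is recorded by the partial correlations, whose absolute values define a weighted graph. Spectral methods look for clusters in the leading part of the spectrum of its normalized Laplacian \cite{vL}. Since the graph has to be learned from data, any such method rests on the accuracy of an estimated Laplacian.

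The stability of Laplacians is well understood in several other settings. For graphs with independent random edges, concentration bounds are given in \cite{Ol,CR,RCY}. The effect of perturbed similarities on spectral clustering is analyzed in \cite{HYJT,HS}, and row-wise bounds for kernel Laplacians were obtained recently in \cite{LPZZ}. Variable clustering has been studied in models with latent groups through the covariance matrix \cite{BGLRV,BGL}, and through estimated precision matrices or partial correlations \cite{ATF,Di}.

The closest work is that of Banerjee, Akbani and Baladandayuthapani \cite{BAB}, who cluster the Laplacian embedding of an estimated partial correlation graph with a Dirichlet process mixture. Let $\mcW$ and $W$ be the true and estimated weights, with normalized Laplacians $\mcL$ and $L$. Their main result, Theorem 5.1, assumes that the degrees lie between $(p/\log p)^{1/2}$ and $p^\kappa$, where $1/2\le\kappa<1$, and states that
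\begin{equation}\label{eq:old}
\|L-\mcL\|\le p^{\kappa-1/4}(\log p)^{3/4}\,\|W-\mcW\|_F .
\end{equation}
Sample partial correlations have Frobenius error of order $p/\sqrt n$. For them, \eqref{eq:old} gives consistency when $n\gg p^{3/2+2\kappa}(\log p)^{3/2}$. A standard argument with entrywise errors of order $(\log p/n)^{1/2}$ would lower this to $n\gg p\log^2p$. We know of no earlier lower bound for the problem.

In this article, we first find the optimal form of \eqref{eq:old}. The factor $p^\kappa$ can be deleted, and the left side can be replaced by the Frobenius norm. We then determine the best accuracy that any estimator of $\mcL$ can achieve, as a function of $n$, $p$ and both degree bounds. Under the assumptions of \cite{BAB}, it is of order $\min[1,\{p/((1-\kappa)n)\}^{1/2}]$. Thus $n\gg p$ is necessary and sufficient for consistency, and it remains necessary for precision matrices close to the identity. Without the bound on the maximum degree, the threshold rises to $n\gg p\log^2p$.

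The main statistical difficulty is that a degree is a sum of $p-1$ absolute values, so that small biases accumulate. We borrow two ideas from the estimation of $\ell_1$-type functionals in Gaussian white noise, due to Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}. These are unbiased estimation of a smooth approximation to $|x|$, and lower bounds from priors with matching moments. Fan, Rigollet and Wang \cite{FRW} treat related row functionals of correlation matrices under sparsity, and use duplicated variables in a lower bound; our block construction is an analogue for precision matrices. The new work here lies in controlling a normalized matrix under strongly dependent errors, in handling all degrees simultaneously, and in constructing hard models that obey both degree constraints.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:construct} defines the estimator. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

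\section{Inferential problem and preliminaries}\label{sec:prelim}

\subsection{Graph Laplacians}

A \emph{weight matrix} is a symmetric $p\times p$ matrix $W=(w_{ij})$ with nonnegative entries and zero diagonal. Its degrees are $d_i=\sum_jw_{ij}$, its degree matrix is $D=\diag(d_i)$, and its Laplacian is $L=I-D^{-1/2}WD^{-1/2}$. At an isolated vertex we set the entry of $D^{-1/2}$ to zero. For the true graph we write $\mcW=(w^0_{ij})$, $d_i^0$, $\mcD$, $\mcN=\mcD^{-1/2}\mcW\mcD^{-1/2}$ and $\mcL=I-\mcN$. Recall that $\|\mcN\|\le1$. If no vertex is isolated, the nullity of $\mcL$ is the number of connected components \cite{vL}.

Here $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\|\cdot\|_r$ is the $\ell_r$-norm of a vector, and $\|Y\|_{L^r}=(\Ex|Y|^r)^{1/r}$. The indicator vector of a set $B$ is $\one_B$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

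\subsection{The model}

We observe $n$ independent vectors from $\mathrm N_p(0,\Omega^{-1})$. The partial correlations and the true weights are
\[
\rho_{ij}=-\omega_{ij}/(\omega_{ii}\omega_{jj})^{1/2},\qquad w_{ij}^0=|\rho_{ij}|\qquad(i\ne j).
\]
Let $\mcP(d,\bar d)$ be the set of positive definite $\Omega$ with $d\le d_i^0\le\bar d$ for all $i$. The choice $\bar d=p$ leaves the maximum degree unrestricted. The minimax risk is
\[
\Risk(d,\bar d)=\inf_{\check L}\ \sup_{\Omega\in\mcP(d,\bar d)}\Ex\|\check L-\mcL\|,
\]
where the infimum is over all estimators. In the statistical results we assume $d\ge1$ and $12d\le\bar d\le p$, and we put
\begin{equation}\label{eq:notation}
m=(n-p)_+,\quad q=\frac pd,\quad k=\frac p{\bar d},\quad \ell=\log q,\quad \gamma=\log\Big(1+\frac k\ell\Big),\quad
\psi=\min\Big\{1,\frac q{\sqrt{m\gamma}}\Big\},
\end{equation}
with $\psi=1$ if $m=0$. Note that $1\le k\le q/12$ and $\gamma\le\log(1+k)\le\ell$.

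\section{Construction of a debiased adjacency matrix}\label{sec:construct}

Suppose $n>p$. Let $X$ be the $n\times p$ data matrix, let $(\hat\omega_{ij})=(X^TX)^{-1}$, and let $\hat\rho_{ij}=-\hat\omega_{ij}/(\hat\omega_{ii}\hat\omega_{jj})^{1/2}$. An absent edge contributes about $m^{-1/2}$ to $\sum_j|\hat\rho_{ij}|$. To reduce this bias, define
\begin{equation}\label{eq:h}
h(y)=\frac2\pi\int_0^T\frac{1-e^{t^2/2}\cos(ty)}{t^2}\,dt,\qquad T^2=1+\frac\gamma4 .
\end{equation}
The estimated weights are $\hat w_{ij}=m^{-1/2}h(m^{1/2}\hat\rho_{ij})$ for $i\ne j$, and $\hat w_{ii}=0$. They may be negative, so we bound the estimated degrees from below and set
\begin{equation}\label{eq:Lhat}
\hat D=\diag\big(\max\{d,(\hat W\one)_i\}\big),\qquad \hat L=I-\hat D^{-1/2}\hat W\hat D^{-1/2}.
\end{equation}
The computation consists of one matrix inversion and an entrywise transformation.

\section{Consistency of the graph Laplacian}\label{sec:main}

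\subsection{Optimal deterministic bounds}

We begin with the replacement for \eqref{eq:old}. It involves no maximum degree.

\begin{theorem}\label{thm:det}
Let $W$ and $\mcW$ be weight matrices. Suppose that $\mcW$ has entries at most $1$ and minimum degree at least $d\ge1/2$.
\begin{enumerate}
\item[(a)] If $W$ also has minimum degree at least $d$, then
\[
\|L-\mcL\|_F\le\big(p^{1/2}d^{-3/2}+d^{-1}\big)\|W-\mcW\|_F .
\]
\item[(b)] If $d\ge1$, then $\|L-\mcL\|\le5p^{1/2}d^{-1}\|W-\mcW\|_F$ with no condition on $W$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=(p/\log p)^{1/2}$, part (a) reads
\[
\|L-\mcL\|\le\|L-\mcL\|_F\le(1+o(1))\,p^{-1/4}(\log p)^{3/4}\,\|W-\mcW\|_F .
\]
The proof of \eqref{eq:old} in \cite{BAB} uses the condition $(\log p)^{1/2}\|W-\mcW\|_F=o(1)$. This forces the degrees of $W$ to be at least $(1-o(1))d$, so the display holds in that setting, and it gains the factor $p^\kappa$. The bound is deterministic and hence also applies to posterior draws of $W$. Part (b) has the order that routine norm inequalities would give. The further factor $d^{-1/2}$ in part (a) comes from the small Euclidean length of the rows of $\mcN$.
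\end{remark}

Neither part can be improved, even within the Gaussian model.

\begin{proposition}\label{prop:sharp}
Let $1\le d\le p/12$, and let $W,\mcW$ range over the weight matrices of Gaussian graphical models.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a pair with all degrees in $[d,3d]$ such that $\|W-\mcW\|_F\le\varepsilon$ and $\|L-\mcL\|\ge\frac17\min\{1,p^{1/2}d^{-3/2}\varepsilon\}$.
\item[(b)] As $d\to\infty$ and $d/p\to0$, the supremum of $\|L-\mcL\|_F/\|W-\mcW\|_F$ over distinct pairs with minimum degrees at least $d$ is $(1+o(1))p^{1/2}d^{-3/2}$.
\item[(c)] There is a pair with all $d_i^0=d$ and $\|L-\mcL\|\ge\frac14p^{1/2}d^{-1}\|W-\mcW\|_F>0$.
\end{enumerate}
\end{proposition}

For random errors the Frobenius norm is too coarse. The next inequality separates the operator norm of the error from its row sums, and it allows signed weights.

\begin{proposition}\label{prop:op}
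Let $\mcW$ be as in Theorem~\ref{thm:det}, let $\hat W$ be any symmetric matrix, and define $\hat L$ by \eqref{eq:Lhat}. Put $E=\hat W-\mcW$ and $\tau=d^{-1-1/r}\|E\one\|_r$, where $r\ge4$. Then
\[
\|\hat L-\mcL\|\le d^{-1}\|E\|+2\tau+\tau^2 .
\]
\end{proposition}

\subsection{The minimax rate}

Our main result identifies the risk for every sample size.

\begin{theorem}\label{thm:minimax}
For all $n\ge1$, $d\ge1$ and $12d\le\bar d\le p$,
\[
c\,\psi\le\Risk(d,\bar d)\le C\,\psi .
\]
The upper bound is attained by the estimator $\hat L$ of Section~\ref{sec:construct} if $\psi\le1/4$, and by the identity matrix otherwise.
\end{theorem}

The minimum degree sets the polynomial order of the risk. The maximum degree enters only through $\gamma$, because it limits the correlation among the errors in a row and thereby the amount of debiasing that is possible. We now specialize to the setting of \cite{BAB}.

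\begin{corollary}\label{cor:source}
Fix $\kappa\in[1/2,1)$ and let $d=(p/\log p)^{1/2}$. For all sufficiently large $p$ and all $n\ge1$,
\[
\Risk(d,p^\kappa)\asymp\min\Big\{1,\sqrt{\frac p{(1-\kappa)n}}\Big\},\qquad
\Risk(d,p)\asymp\min\Big\{1,\sqrt{\frac pn}\,\log p\Big\}.
\]
\end{corollary}

The lower bound in Theorem~\ref{thm:minimax} uses nearly singular precision matrices. In the setting of \cite{BAB}, excluding such matrices does not change the rate.

\begin{theorem}\label{thm:well}
For $\kappa$ and $d$ as in Corollary~\ref{cor:source}, all sufficiently large $p$ and all $n\ge1$, the minimax risk over $\{\Omega\in\mcP(d,p^\kappa):\|\Omega-I\|\le1/2\}$ is at least $c\min\{1,(p/n)^{1/2}\}$.
\end{theorem}

The usual plug-in estimator does not attain this rate.

\begin{proposition}\label{prop:plug}
Let $n>p$, and let $L$ be the Laplacian of the weights $|\hat\rho_{ij}|$. There is $\Omega\in\mcP(d,2d)$ with $\Ex\|L-\mcL\|\ge c\min\{1,q/\sqrt m\}$.
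\end{proposition}

\begin{remark}
If $d=(p/\log p)^{1/2}$, $\bar d=p^\kappa$ and $p\ll n\le p\log p$, then $\hat L$ is uniformly consistent and the plug-in Laplacian is not. Should a Laplacian with nonnegative weights be required, one may replace $\hat L$ by a nearest matrix in the closure of $\{\mcL:\Omega\in\mcP(d,\bar d)\}$. This at most doubles the error.
\end{remark}

\subsection{Closeness of the eigenvectors}

The guarantee passes to the Laplacian embedding by the usual Davis--Kahan argument \cite{DK,YWS}. Eigenvalues are listed in increasing order.

\begin{corollary}\label{cor:eig}
Let $\Omega\in\mcP(d,\bar d)$ have a graph with $K$ connected components, let $\delta=\eig_{K+1}(\mcL)$, and suppose $\psi\le1/4$. Let the columns of $V$ and $\hat V$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $\mcL$ and $\hat L$. Then
\[
\Ex\max_i|\eig_i(\hat L)-\eig_i(\mcL)|\le C\psi,\qquad \Ex\|(I-VV^T)\hat V\|\le C\psi/\delta .
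\]
With probability at least $1-C\psi/\delta$, exactly $K$ eigenvalues of $\hat L$ lie below $\delta/2$.
\end{corollary}

The norm in the second bound is the sine of the largest principal angle between the estimated and true embedding spaces.

\section{Summary and discussion}\label{sec:disc}

We have obtained the optimal perturbation inequality for the Laplacian in the framework of \cite{BAB}, together with the minimax risk of estimating it. One consequence is that degree assumptions alone cannot justify consistent estimation of the Laplacian when $p\ge n$. Guarantees in that regime need further structure, such as sparsity.

Our lower bounds concern the whole Laplacian. Its null space or the cluster labels may be easier to recover, and we do not claim that Corollary~\ref{cor:eig} is optimal. The estimator uses the values of $d$ and $\bar d$, and we have not studied adaptation to them. It would also be of interest to find a prior whose posterior contracts at the rate $\psi$.

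\appendix
\section{Proofs and additional results}

\subsection{Deterministic bounds}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) Put $E=W-\mcW$, $e=E\one$ and $g_i(t)=d_i^0+te_i$, so that $g_i(t)\ge d$ on $[0,1]$. We have $\mcL-L=D^{-1/2}ED^{-1/2}+M$, where
\[
M_{ij}=w_{ij}^0\big\{(d_id_j)^{-1/2}-(d_i^0d_j^0)^{-1/2}\big\}.
\]
The first term has Frobenius norm at most $\|E\|_F/d$. Integrating the derivative of $\{g_i(t)g_j(t)\}^{-1/2}$ gives $|M_{ij}|\le w_{ij}^0(f_i+f_j)/(2\sqrt d)$, with
\[
f_i=|e_i|\int_0^1g_i(t)^{-3/2}dt=\frac{2|e_i|}{\sqrt{d_id_i^0}\,\big(\sqrt{d_i}+\sqrt{d_i^0}\big)}\le\frac{|e_i|}{d\sqrt{d_i^0}} .
\]
Since $(w_{ij}^0)^2\le w_{ij}^0$,
\[
\|M\|_F^2\le\frac1{2d}\sum_{i,j}w_{ij}^0(f_i^2+f_j^2)=\frac1d\sum_id_i^0f_i^2\le\frac{\|e\|_2^2}{d^3}\le\frac{p\|E\|_F^2}{d^3}.
\]

(b) If $p^{1/2}\|E\|_F\le d/2$, then $W$ has minimum degree at least $d/2$, and (a) with $d/2$ in place of $d$ gives the claim. Otherwise $\|L-\mcL\|\le2\le4p^{1/2}d^{-1}\|E\|_F$.
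\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $b=\lfloor d\rfloor+2\le3d\le p/4$ and $w_*=d/(b-1)\in[1/2,1)$. Partition the vertices into blocks of size $b$ and one last block of size in $[b,2b)$. Define
\begin{equation}\label{eq:star}
\Omega^*=(1-w_*)I+w_*\sum_{\text{blocks }B}\one_B\one_B^T .
\end{equation}
This matrix is positive definite. Its degrees equal $d$ outside the last block and lie in $[d,2d]$ inside it. In (a) and (b), $\mcW$ is its weight matrix.

(a) Fix a block $B$ of size $b$, and let $t=\min\{d/p,\varepsilon/\sqrt{6dp}\}$. Add $t(\one_B\one_{B^c}^T+\one_{B^c}\one_B^T)$ to $\Omega^*$. The perturbation has norm at most $tp\le d$ and is supported on the span of the block indicators. That span is invariant under $\Omega^*$, whose eigenvalues on it are at least $1+d$. So the sum is positive definite. Its weight matrix $W$ has degrees in $[d,3d]$, and $\|W-\mcW\|_F\le t\sqrt{2bp}\le\varepsilon$. For $u=\one_B/\sqrt b$,
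\[
u^T\mcL u=0,\qquad u^TLu=\frac{t(p-b)}{d+t(p-b)}\ge\frac{3tp}{8d},
\]
which proves (a).

(b) The upper bound is Theorem~\ref{thm:det}(a). For the lower bound, add $t>0$ to every entry of $\Omega^*$ between different blocks and let $t\to0$. Then $\|W-\mcW\|_F\le tp$. At least $(p-2b)(b-1)$ entries of $\mcN$ change from $w_*/d$ to $w_*/\{d+t(p-b)\}$. The supremum is therefore at least
\[
\sqrt{(p-2b)(b-1)}\,\frac{w_*(p-b)}{d^2p}=(1-o(1))p^{1/2}d^{-3/2}.
\]

(c) Let all off-diagonal entries of $\mcW$ equal $d/(p-1)$. Obtain $W$ by deleting the edges between $\{1,2\}$ and the other vertices. Both $I+\mcW$ and $I+W$ are positive definite, and $\|W-\mcW\|_F\le2d/\sqrt p$. The $(1,2)$ entries of the two Laplacians differ by $1-1/(p-1)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:op}]
Every row of $\mcN$ has squared length at most $1/d$. So for a unit vector $x$, the vector $y=\mcN x$ satisfies $\sum_iy_i^2\le1$ and $y_i^2\le1/d$. For diagonal $P=\diag(P_i)$ and $s\ge2$, H\"older's inequality gives $\sum_iP_i^2y_i^2\le(\sum_i|P_i|^sy_i^2)^{2/s}$. Hence
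\begin{equation}\label{eq:PN}
\|P\mcN\|\le\Big(d^{-1}\sum_i|P_i|^s\Big)^{1/s}.
\end{equation}
Take $P=\hat D^{-1/2}\mcD^{1/2}-I$. As $d_i^0\ge d$, we have $|\hat D_{ii}-d_i^0|\le|(E\one)_i|$, and so $|P_i|\le|d_i^0/\hat D_{ii}-1|\le|(E\one)_i|/d$. Now
\[
\mcL-\hat L=\hat D^{-1/2}E\hat D^{-1/2}+P\mcN+\mcN P+P\mcN P .
\]
The first term has norm at most $\|E\|/d$, and $\|P\mcN\|\le\tau$ by \eqref{eq:PN}. The symmetric matrix $P\mcN P$ has the same eigenvalues as $P^2\mcN$. Its norm is thus at most $\|P^2\mcN\|\le\tau^2$, by \eqref{eq:PN} with $s=r/2$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:minimax}}

Neither $\hat\rho_{ij}$ nor $\rho_{ij}$ changes when the variables are rescaled, so we assume $\omega_{ii}=1$. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $S\sim\mathrm W_p(n,\Omega^{-1})$ with $n\ge p$, and $M$ is a $j\times p$ matrix of rank $j$, then $(MS^{-1}M^T)^{-1}\sim\mathrm W_j(n-p+j,(M\Omega M^T)^{-1})$ \cite[Theorem 3.2.11]{Mu}.
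\item[(F2)] For $1\le s\le\nu/8$, $\|\chi^2_\nu/\nu-1\|_{L^s}\le C\sqrt{s/\nu}$ and $\|\nu/\chi^2_\nu\|_{L^s}\le C$.
\item[(F3)] If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector and $s\ge1$, then $\|F-\Ex F\|_{L^s}\le C\Lambda\sqrt s$.
\end{itemize}

\begin{lemma}\label{lem:h}
The function $h$ is $\Lambda$-Lipschitz with $\Lambda=2e^{T^2/2}$. If $Z\sim\mathrm N(0,1)$ and $f(y)=\Ex h(y+Z)$, then $0\le|y|-f(y)\le4/(\pi T)$ for all $y$.
\end{lemma}

\begin{proof}
We have $h'(y)=\frac2\pi\int_0^Te^{t^2/2}t^{-1}\sin(ty)\,dt$. The first claim follows from the second mean value theorem, because $|\int_a^bt^{-1}\sin t\,dt|\le2$ for $0\le a\le b$. Next, $\Ex\cos\{t(y+Z)\}=e^{-t^2/2}\cos(ty)$ gives $f(y)=\frac2\pi\int_0^Tt^{-2}\{1-\cos(ty)\}\,dt$. The same integral over $(0,\infty)$ equals $|y|$.
\end{proof}

Let $\Xi=(\xi_{ij})$ have zero diagonal and entries $\xi_{ij}=h(\sqrt m\,\hat\rho_{ij})-f(\sqrt m\,\rho_{ij})$. The next two lemmas control its norm and its row sums.

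\begin{lemma}\label{lem:op}
For $m\ge1$, $\Ex\|\Xi\|^4\le C\Lambda^4p^4(k^{-1}+m^{-1/2})$.
\end{lemma}

\begin{proof}
For indices $i_1,\dots,i_4$ put $\eta=\sum_{a<b}|\omega_{i_ai_b}|\le6$. We show that
\begin{equation}\label{eq:cycle}
|\Ex\,\xi_{i_1i_2}\xi_{i_2i_3}\xi_{i_3i_4}\xi_{i_4i_1}|\le C\Lambda^4(\eta+m^{-1/2}).
\end{equation}
This suffices, since $\|\Xi\|^4\le\mathrm{tr}\,\Xi^4$ and the sum of $\eta$ over all quadruples is at most $6p^3(1+\bar d)\le12p^4/k$.

Suppose first that the indices are distinct, and label them $1,\dots,4$. Let $U$ be the positive square root of the corresponding block of $\Omega$. Its columns $u_i$ are unit vectors, and $\|U-I\|\le\|U^2-I\|\le\eta$. By (F1), the same block of $(X^TX)^{-1}$ equals $UV^{-1}U$ with $V\sim\mathrm W_4(m+4,I)$. Put $H=V/m-I$, so that $\Ex\|H\|^8\le Cm^{-4}$ and
\[
\hat\rho_{ij}=-\frac{u_i^T(I+H)^{-1}u_j}{\{u_i^T(I+H)^{-1}u_i\cdot u_j^T(I+H)^{-1}u_j\}^{1/2}} .
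\]
Taylor expansion on $\|H\|\le1/2$, and the bound $|\hat\rho_{ij}|\le1$ elsewhere, give
\begin{align*}
\hat\rho_{ij}-\rho_{ij}&=u_i^THu_j-\tfrac12\omega_{ij}(u_i^THu_i+u_j^THu_j)+O(\|H\|^2)\\
&=H_{ij}+O(\eta\|H\|+\|H\|^2),
\end{align*}
with absolute constants. In the Bartlett decomposition $V=GG^T$, the entries $G_{ij}$, $i>j$, are independent standard normal variables, and $G_{jj}^2\sim\chi^2_{m+5-j}$. Since $V_{ij}=G_{ij}G_{jj}+\sum_{l<j}G_{il}G_{jl}$, we have $\|\sqrt m\,H_{ij}-G_{ij}\|_{L^4}\le Cm^{-1/2}$.

The variables $\xi'_{ij}=h(\sqrt m\,\rho_{ij}+G_{ij})-f(\sqrt m\,\rho_{ij})$, $i>j$, are independent and centered. By the preceding estimates,
\[
\|\xi'_{ij}\|_{L^4}\le C\Lambda,\qquad\|\xi_{ij}-\xi'_{ij}\|_{L^4}\le C\Lambda(\eta+m^{-1/2}).
\]
Replacing the four factors one at a time and applying H\"older's inequality proves \eqref{eq:cycle}. Any pair of indices lies in some set of four, so we also obtain $\|\xi_{ij}\|_{L^4}\le C\Lambda$ for all $i,j$. If an index is repeated, then $\eta\ge1$, and \eqref{eq:cycle} follows from this last bound.
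\end{proof}

\begin{lemma}\label{lem:row}
If $r\ge4$ and $m\ge128r$, then for every $i$,
\[
\Big\|\sum_j\xi_{ij}\Big\|_{L^r}\le C\Lambda p\sqrt r\,\big(k^{-1}+\sqrt{r/m}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=k^{-1}+\sqrt{r/m}\le2$, and let $j,l$ range over indices other than $i$. Regress column $i$ of $X$ on the remaining columns $X_{-i}$. The least squares coefficients are $\hat\beta_j=-\hat\omega_{ij}/\hat\omega_{ii}$. Given $X_{-i}$, they are jointly normal with means $\rho_{ij}$ and covariance $A=(X_{-i}^TX_{-i})^{-1}$.

The rows of $X_{-i}$ have precision matrix $\Omega'$ with $\omega'_{jl}=\omega_{jl}-\omega_{ij}\omega_{il}$. By (F1), $y^TAy$ has the law of $y^T\Omega'y/\chi^2_{m+2}$ for every fixed $y$. Polarization and (F2) give
\begin{equation}\label{eq:A}
\|mA_{jl}-\omega'_{jl}\|_{L^r}\le C\sqrt{r/m}.
\end{equation}
Moreover, $\sum_{j,l}|\omega'_{jl}|\le p(1+\bar d)+\bar d^2\le3p^2/k$. Thus $Q=m\sum_{j,l}|A_{jl}|$ satisfies $\|Q\|_{L^r}\le Cp^2\zeta$.

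Let $F=\sum_jh(\sqrt m\,\hat\beta_j)$. Given $X_{-i}$, this is a function of a standard Gaussian vector whose gradient has squared length at most $\Lambda^2Q$. By (F3), applied conditionally,
\begin{equation}\label{eq:row1}
\|F-\Ex(F\mid X_{-i})\|_{L^r}\le C\Lambda p\sqrt{r\zeta}.
\end{equation}
Next, $|\Ex\{h(\sqrt m\,\hat\beta_j)\mid X_{-i}\}-f(\sqrt m\,\rho_{ij})|\le\Lambda|mA_{jj}-1|$. Since $\omega'_{jj}=1-\rho_{ij}^2$ and $\sum_j\rho_{ij}^2\le p/k$, \eqref{eq:A} yields
\begin{equation}\label{eq:row2}
\Big\|\Ex(F\mid X_{-i})-\sum_jf(\sqrt m\,\rho_{ij})\Big\|_{L^r}\le C\Lambda p\zeta .
\end{equation}

It remains to pass from $\hat\beta_j$ to $\hat\rho_{ij}=\hat\beta_j(\hat\omega_{ii}/\hat\omega_{jj})^{1/2}$. Each $1/\hat\omega_{jj}$, and also $1/\hat\omega_{ii}$, has the $\chi^2_{m+1}$ law. Therefore
\[
\big\|(\hat\omega_{ii}/\hat\omega_{jj})^{1/2}-1\big\|_{L^{2r}}\le\|\hat\omega_{ii}\|_{L^{4r}}\,\|\hat\omega_{jj}^{-1}-\hat\omega_{ii}^{-1}\|_{L^{4r}}\le C\sqrt{r/m}.
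\]
Conditional normality and \eqref{eq:A} give $\|\hat\beta_j\|_{L^{2r}}\le|\rho_{ij}|+C\sqrt{r/m}$. Summing over $j$,
\begin{equation}\label{eq:row3}
\Big\|\sum_jh(\sqrt m\,\hat\rho_{ij})-F\Big\|_{L^r}\le C\Lambda p\sqrt r\,\zeta .
\end{equation}
The lemma follows by adding \eqref{eq:row1}, \eqref{eq:row2} and \eqref{eq:row3}.
\end{proof}

\begin{proof}[Proof of the upper bound]
If $\psi>1/4$, then $\|I-\mcL\|\le1\le4\psi$. Suppose $\psi\le1/4$, and take $r=2\ell\ge4$. Then $m\ge16q^2/\ell\ge128r$. With $x=k/\ell$, we have $\Lambda\le C(1+x)^{1/8}\le Ck^{1/8}\le Cq^{1/8}$. Using $\gamma\le\log(1+k)\le\ell$, we see that each of the four quantities
\begin{align*}
\Lambda k^{-1/4}&\le Ck^{-1/8},&\Lambda m^{-1/8}&\le C(\ell/q)^{1/8},\\
\Lambda\sqrt{r/k}&\le C(1+x)^{1/8}x^{-1/2},&\Lambda\sqrt r\,(r/m)^{1/4}&\le C\ell q^{-3/8}
\end{align*}
is at most $C/\sqrt\gamma$. For the third, note that $(1+x)^{1/4}x^{-1}\log(1+x)$ is bounded on $(0,\infty)$.

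Let $E=\hat W-\mcW$. By Lemma~\ref{lem:h}, every entry of $\sqrt m\,E-\Xi$ is at most $3/\sqrt\gamma$ in absolute value. Lemmas~\ref{lem:op} and~\ref{lem:row} now give
\[
\Ex\|E\|\le\frac{Cp}{\sqrt{m\gamma}}=Cd\psi,\qquad\max_i\|(E\one)_i\|_{L^r}\le Cd\psi .
\]
The quantity $\tau$ of Proposition~\ref{prop:op} therefore satisfies $\|\tau\|_{L^r}\le Cq^{1/r}\psi=Ce^{1/2}\psi$. That proposition gives $\Ex\|\hat L-\mcL\|\le C(\psi+\psi^2)\le C\psi$.
\end{proof}

\subsection{The lower bounds}

We use the standard reduction to testing two priors.

\begin{lemma}\label{lem:test}
Let $\mcP$ be a class of precision matrices, and let $\Phi$ be $1$-Lipschitz for the operator norm. Let $\pi_0,\pi_1$ be priors under which the marginal laws of the sample are within total variation distance $3/8$. Suppose that, for some $t$ and $\Delta>0$,
\[
\pi_0\{\Omega\in\mcP,\ \Phi(\mcL)\le t\}\ge7/8,\qquad\pi_1\{\Omega\in\mcP,\ \Phi(\mcL)\ge t+\Delta\}\ge7/8 .
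\]
Then the minimax risk over $\mcP$ is at least $3\Delta/32$.
\end{lemma}

\begin{proof}
Given $\check L$, compare $\Phi(\check L)$ with $t+\Delta/2$. The two error probabilities of this test sum to at least $5/8$. They also sum to at most $1/4+2\sup_{\mcP}\Pr(\|\check L-\mcL\|\ge\Delta/2)$.
\end{proof}

The degree constraints call for moment matching priors whose typical size is comparable to the gap between their absolute means. We obtain them by modulating a Jackson-type kernel.

\begin{lemma}\label{lem:prior}
For each integer $N\ge1$ there are symmetric laws $\mu_0,\mu_1$ on $[-N,N]$ with fourth moments at most $C$, whose absolute means $\alpha_v=\int|t|\,d\mu_v(t)$ satisfy $\alpha_1-\alpha_0\ge c_0:=1/(49\pi)$. Let $Q_v$ be the law of $\lambda t+Z$, where $t\sim\mu_v$ and $Z\sim\mathrm N(0,1)$ are independent. If $\lambda^2\le1/(8N)$, then $\chi^2(Q_1,Q_0)\le C2^{-N}$.
\end{lemma}

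\begin{proof}
On $[-\pi/2,\pi/2]$ consider the Fej\'er kernel
\[
F(u)=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\cos2ju=\frac{\sin^2Nu}{N\sin^2u}.
\]
We have $F\le N$, $\int F=\pi$, and $F(u)\ge4N/\pi^2$ for $|u|\le\pi/(2N)$. Hence $cN^2\le\int F^3\le\pi N^2$. The density $J=F^3/\int F^3$ has the form $\sum_{|j|<3N}\hat J_j\cos2ju$, with $\hat J_j=\hat J_{-j}\ge0$ and $\sum_j\hat J_j=J(0)\ge N/\pi$.

Let $\mu_v$ be the law of $N\sin u$ when $u$ has density $J(u)\{1+(-1)^v\cos8Nu\}$. For $0\le l\le N$, the integral of $J(u)\sin^lu\cos8Nu$ vanishes, by symmetry if $l$ is odd and by orthogonality if $l$ is even. So the $\mu_v$ are probability laws with equal moments up to order $N$. Since $F\sin^2u\le1/N$, their fourth moments are at most $2\pi N^2/\int F^3\le C$. The identity $\int|\sin u|\cos2lu\,du=-2/(4l^2-1)$ gives
\[
\alpha_1-\alpha_0=4N\sum_{|j|<3N}\frac{\hat J_j}{4(4N+j)^2-1}\ge\frac1{49\pi}.
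\]

The divergence is bounded as in \cite{CL}. By Jensen's inequality, the density of $Q_0$ relative to $\mathrm N(0,1)$ is at least $\exp(-\frac12\lambda^2\int t^2d\mu_0)\ge c$. Expanding both relative densities in Hermite polynomials gives
\[
\chi^2(Q_1,Q_0)\le C\sum_{j>N}\frac{\lambda^{2j}}{j!}\Big(\int t^jd(\mu_1-\mu_0)\Big)^2\le C\sum_{j>N}\Big(\frac{e\lambda^2N^2}j\Big)^j\le C2^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
\emph{Step 1: blocks.} Put
\[
b_1=\lfloor d\rfloor+2,\qquad b_2=\lfloor\bar d/3\rfloor,\qquad a_1=\lfloor p/(3b_1)\rfloor,\qquad a_2=\lfloor p/(3b_2)\rfloor .
\]
Then $b_1\le3d$, $b_1\le b_2$, $a_1\ge q/18$, $k/2\le a_2\le4k/3$ and $p/6\le a_2b_2\le p/3$. Choose disjoint blocks $B_1,\dots,B_{a_1}$ of size $b_1$ and $B'_1,\dots,B'_{a_2}$ of size $b_2$. At least $p/3\ge b_1$ vertices remain. Split them into blocks $B''_l$ with sizes in $[b_1,2b_1)$. There are at most $q$ blocks in all.

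\emph{Step 2: priors on an $a_1\times a_2$ array $(t_{ij})$.} Under hypothesis $0$, all entries are independent with law $\mu_0$. Under hypothesis $1$, one row is chosen uniformly at random and its entries have law $\mu_1$ instead. Let $\mathcal E$ be the event that every row average and column average of $|t_{ij}|$ is within $c_0/8$ of its expectation given the chosen row. We claim that $\mu_0,\mu_1$ and $\lambda_0\ge c/\sqrt\gamma$ can be selected so that:
\begin{enumerate}
\item[(i)] $\alpha_1-\alpha_0\ge c_0$, $\alpha_1+1\le C_1$ for an absolute constant $C_1$, and $\Pr(\mathcal E)\ge15/16$ under both hypotheses;
\item[(ii)] for $0<\lambda\le\lambda_0$, the two laws of $(\lambda t_{ij}+Z_{ij})$, with independent standard normal $Z_{ij}$, are within total variation distance $1/4$.
\end{enumerate}
The likelihood ratio in (ii) is an average of $a_1$ independent variables with mean one. Its variance is
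\begin{equation}\label{eq:chi}
a_1^{-1}\big[\{1+\chi^2(Q_1,Q_0)\}^{a_2}-1\big],
\end{equation}
and (ii) holds if this is at most $1/4$. Let $x=k/\ell$, and let $x_0$ be a large absolute constant.

If $x\ge x_0$, use Lemma~\ref{lem:prior} with $N=\lceil3\gamma\rceil$ and $\lambda_0^2=1/(8N)$. Then $a_2\chi^2(Q_1,Q_0)\le Ck/x^2=C\ell/x\le\ell/2$. So \eqref{eq:chi} is at most $18/\sqrt q\le1/4$, because $q\ge x_0$. Since $\min(a_1,a_2)\ge k/2$, Hoeffding's inequality gives
\[
\Pr(\mathcal E^c)\le2q\exp\{-c\ell x/\log^2(1+x)\}\le2/q\le1/16 .
\]

If $x<x_0$, let $\mu_0$ and $\mu_1$ be the point masses at $0$ and $1$. Then (i) is immediate, and $1+\chi^2(Q_1,Q_0)=e^{\lambda^2}$. We may take $\lambda_0^2=a_2^{-1}\log(1+a_1/4)\ge c/x\ge c/\gamma$. This proves the claim.

Now set
\[
\sigma=\frac1{32\sqrt{m+q}},\qquad\eta=\frac{c_0}{8C_1},\qquad s=\min\Big\{\lambda_0\sigma,\frac\eta{C_1q}\Big\},\qquad\Theta=(\theta_{ij})=(st_{ij}).
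\]
Since $q\gamma\le q^2$, we have $qs\ge c\min\{1,q/\sqrt{m\gamma+q^2}\}\ge c\psi$.

\emph{Step 3: the Gaussian models.} For $w\in\RR^p$, let $y,u,v$ be the vectors of sums of $w$ over the blocks $B_i$, $B'_j$, $B''_l$, respectively. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of all block indicators, and put $z=\epsilon O^Tw$ with $\epsilon>0$. The map $w\mapsto(y,u,v,z)$ is invertible, and $z$ has at least $p-q$ coordinates. For a matrix $\Gamma$ of matching size, define the positive definite matrix $\Omega_\epsilon$ by
\[
w^T\Omega_\epsilon w=\|y-\Theta u-\Gamma z\|_2^2+\|u\|_2^2+\|v\|_2^2+\|z\|_2^2 .
\]
Under $\mathrm N_p(0,\Omega_\epsilon^{-1})$, the vectors $u,v,z$ and $y-\Theta u-\Gamma z$ are independent and standard normal. Give $\Gamma$ independent $\mathrm N(0,M^2)$ entries, independently of $\Theta$. This defines the priors $\pi_0,\pi_1$. The total variation distance between the two marginal laws of the sample does not depend on $\epsilon$.

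\emph{Step 4: the distance is at most $3/8$ for large $M$.} Let $Y,U,Z$ be the matrices whose rows are the $n$ observations of $y,u,z$. The observations of $v$ carry no information. Given $U,Z,\Theta$, and after integrating out $\Gamma$, the columns of $Y$ are independent with laws $\mathrm N(U\theta_i,\Sigma_Z)$. Here $\theta_i^T$ is row $i$ of $\Theta$ and $\Sigma_Z=I+M^2ZZ^T$.

As $M\to\infty$, $U^T\Sigma_Z^{-1}U\to U^T\Pi U$, where $\Pi$ projects onto the orthogonal complement of the columns of $Z$. Almost surely $\Pi$ has rank at most $m+q$. A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$, so $\Ex\|\Pi U\|\le2\sqrt{m+q}$. By Markov's inequality, we can fix $M$ so that $\sigma^2\|U^T\Sigma_Z^{-1}U\|\le1$ with probability at least $7/8$.

On this event $\Sigma_Z-\sigma^2UU^T$ is positive semidefinite. We can then generate column $i$ of $Y$ from an observation $\tilde\theta_i\sim\mathrm N(\theta_i,\sigma^2I)$, by adding independent $\mathrm N(0,\Sigma_Z-\sigma^2UU^T)$ noise to $U\tilde\theta_i$. The law of $(U,Z)$ is the same under both hypotheses, and $s/\sigma\le\lambda_0$. By (ii), the total variation distance is at most $1/4+1/8$.

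\emph{Step 5: degrees and separation.} For fixed $\Theta$ and $\Gamma$, as $\epsilon\to0$, $\Omega_\epsilon$ tends to the matrix of the quadratic form $\|y-\Theta u\|_2^2+\|u\|_2^2+\|v\|_2^2$. That matrix has positive diagonal, so the weights converge. The limiting weights are:
\begin{itemize}
\item $1$ within every block;
\item $|\theta_{ij}|(1+\sum_{i'}\theta_{i'j}^2)^{-1/2}$ between $B_i$ and $B'_j$;
\item at most $\sum_i|\theta_{ij}\theta_{ij'}|$ between $B'_j$ and $B'_{j'}$, and zero elsewhere.
\end{itemize}
On $\mathcal E$, the choice of $s$ gives $\sum_i|\theta_{ij}|\le\eta$ and $b_2\sum_j|\theta_{ij}|\le\eta d$. A vertex of $B_i$ has limiting degree $b_1-1+g_i$, where
\[
g_i=b_2\sum_j|\theta_{ij}|\Big(1+\sum_{i'}\theta_{i'j}^2\Big)^{-1/2}\le d .
\]
A vertex of $B'_j$ has limiting degree at most $b_2+\eta b_1+\eta^2d\le2\bar d/3$, and a vertex of $B''_l$ at most $4d$. All limiting degrees are at least $b_1-1>d$. Hence they all lie strictly between $d$ and $\bar d$.

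Take $\Phi(L)=\max_ib_1^{-1}\one_{B_i}^TL\one_{B_i}$. Its value at the limiting Laplacian is $\phi(\max_ig_i)$, where $\phi(g)=g/(b_1-1+g)$. On $\mathcal E$,
\begin{align*}
\max_ig_i&\le a_2b_2s(\alpha_0+c_0/8)&&\text{under hypothesis }0,\\
\max_ig_i&\ge a_2b_2s(\alpha_1-c_0/8)(1-\eta)\ge a_2b_2s(\alpha_1-c_0/4)&&\text{under hypothesis }1 .
\end{align*}
The two thresholds lie in $[0,d]$ and differ by at least $cps$. Since $\phi'\ge1/(8d)$ on $[0,d]$, the limiting values of $\Phi$ are separated by at least $cqs\ge c\psi$.

By Fatou's lemma, for small enough $\epsilon$ each prior assigns probability at least $7/8$ to the event that $\Omega_\epsilon\in\mcP(d,\bar d)$ and that $\Phi(\mcL)$ is on the correct side of an interval of half this length. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in $n$. We use Lata\l a's theorem \cite{La} in the following form. A matrix with at most $p$ rows and columns, and with independent centered entries whose fourth moments are at most $C$, has expected norm $O(\sqrt p)$.

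Split the vertices into sets $B,B'$ of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. By applying the theorem to triangular arrays of random signs, we find symmetric $p_j\times p_j$ matrices $A_j$, $j=1,2$, with unit diagonal, off-diagonal entries $\pm2d/(p_j-1)$, and $\|A_j-I\|\le Cd/\sqrt p=o(1)$. Use Lemma~\ref{lem:prior} with $N=\lceil3\log_2p\rceil$. Put $\sigma^{-1}=C_2\sqrt{n+p}$, with a large absolute constant $C_2$, and $s=\sigma/\sqrt{8N}$. Then
\[
s\sqrt p=o(1),\qquad sp/d\asymp\sqrt{p/(n+p)} .
\]
Under hypothesis $v\in\{0,1\}$, let $\Theta=(st_{ij})$ be a $p_1\times p_2$ matrix with independent $t_{ij}\sim\mu_v$, and set
\[
\Omega=\begin{pmatrix}A_1&-\Theta\\-\Theta^T&A_2+\Theta^TA_1^{-1}\Theta\end{pmatrix}.
\]

By Lata\l a's theorem and the inequalities of Markov and Hoeffding, the following holds with probability at least $7/8$: $\|\Theta\|\le Cs\sqrt p$, and all row and column averages of $|t_{ij}|$ are within $p^{-1/4}$ of $\alpha_v$. On this event $\|\Omega-I\|=o(1)$. The matrix $\Theta^TA_1^{-1}\Theta$ has norm $O(s^2p)$, so its rows have $\ell_1$-norm $O(s^2p^{3/2})=o(sp)$. Normalizing by the diagonal of $\Omega$ changes the degrees by $O(ds^2p)=o(sp)$. Thus, uniformly in $i$,
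\[
d_i^0=2d+(\alpha_v+o(1))sp/2\in[d,p^\kappa].
\]
The weights inside $B$ have row sums exactly $2d$. Hence
\[
\Phi(\mcL):=p_1^{-1}\one_B^T\mcL\one_B=1-\frac{2d}{2d+(\alpha_v+o(1))sp/2},
\]
and the two hypotheses are separated by $csp/d$.

Let $U$ be the data on $B'$, and let $Y$ be the data on $B$ multiplied on the right by $A_1$. The rows of $U$ are $\mathrm N(0,A_2^{-1})$. Given $U$, the matrix $Y-U\Theta^T$ has independent $\mathrm N(0,A_1)$ rows. For large $C_2$, $\sigma^2\|U\|^2\le1/2$ with probability at least $7/8$. On this event $\sigma^2UU^T\otimes I\preceq I\otimes A_1$. As in Step 4, $Y$ can then be generated from an observation of $\Theta$ with independent $\mathrm N(0,\sigma^2)$ errors. The $\chi^2$-divergence between the two laws of that observation is at most $(1+C2^{-N})^{p^2}-1=o(1)$. So the total variation distance is at most $1/8+o(1)$, and Lemma~\ref{lem:test} applies.
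\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Here $q=(p\log p)^{1/2}$ and $\ell\asymp\log p$, and $p^\kappa\ge12d$ for large $p$. If $\bar d=p^\kappa$, then $\gamma=(1-\kappa+o(1))\log p$. If $\bar d=p$, then $\gamma\asymp1/\log p$. For $n\ge2p$ we have $m\asymp n$. For $n<2p$, both $\psi$ and the claimed rates are of order one. Now apply Theorem~\ref{thm:minimax}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
Take $\Omega^*$ from \eqref{eq:star}, a block $B$ of size $b$, and $u=\one_B/\sqrt b$, so that $u^T\mcL u=0$. For $i\in B$, let $Y_i=\sum_{j\notin B}|\hat\rho_{ij}|$. The remaining part of the estimated degree $d_i$ is at most $b-1\le2d$. Using $(d_id_j)^{-1/2}\le(d_i^{-1}+d_j^{-1})/2$, we get
\[
u^TLu\ge\frac1b\sum_{i\in B}\frac{Y_i}{d_i}\ge\frac1b\sum_{i\in B}\frac{Y_i}{2d+Y_i}.
\]
For $j\notin B$ we have $\rho_{ij}=0$, and $\hat\rho_{ij}^2$ has the $\mathrm{Beta}(1/2,(m+1)/2)$ law. So $\Ex Y_i\asymp p/\sqrt m$ and $\Ex Y_i^2\le p^2/m$. By the Cauchy--Schwarz inequality,
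\[
\Ex\frac{Y_i}{2d+Y_i}\ge\frac{(\Ex Y_i)^2}{2d\,\Ex Y_i+\Ex Y_i^2}\ge c\min\{1,q/\sqrt m\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Let $\varepsilon=\|\hat L-\mcL\|$, so that $\Ex\varepsilon\le C\psi$. By Weyl's inequality, corresponding eigenvalues differ by at most $\varepsilon$. This gives the first claim and, with Markov's inequality, the last. It also gives $\|\hat L\hat V\|\le\varepsilon$, whence $\delta\|(I-VV^T)\hat V\|\le\|\mcL\hat V\|\le2\varepsilon$.
\end{proof}

\end{document}
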